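# Entanglement and Feedback in Indirect Wyner-Ziv Source Coding of a Hidden Label

Claude

*Autonomous unpublished manuscript*

**Abstract.** In indirect Wyner-Ziv coding, a decoder that observes $Y$ estimates a latent label $S$ from a description of $X$. This paper asks how much rate shared entanglement can save when $S$ is a fair bit independent of $Y$ and only its error rate $D_s$ is constrained. Sources and messages remain classical. For every finite source of this kind, we bound the total rate needed with entanglement and feedback. The converse holds at every blocklength and for any number of rounds. For independent uniform observations, and labels built from an $N\times N$ Hadamard matrix or from almost any sign matrix, the bounds meet up to an additive constant. The rate is then $(1-2D_s)\ln N+O(1)$ with at most one of the two resources, and $(1-2\sqrt{D_s(1-D_s)})\ln N+O(1)$ with both. For a fixed finite source without feedback, we also find the leading term of the rate as $D_s\to1/2$. In that limit entanglement saves a factor of at most $\pi/2$, and this constant is optimal.

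## I. Introduction

We consider a sensor that compresses its data $X$ for a server holding side information $Y$ [1]. The server's goal is to recover a class label $S$. Wei, Mary and Dupraz [2] studied this indirect Wyner-Ziv problem with an example in which $S$ is the sign of the correlation between $X$ and $Y$. Such a label is independent of each observation and can only be read from the pair. The same is true of the winning parity in many Bell experiments. This suggests a question: how much of the rate needed to classify a hidden label can be saved by shared entanglement?

Without assistance, the rate-distortion function is known [2], [3], and second-order asymptotics were recently obtained for the conventional discrete problem [4]. Feedback can lower the rate for some sources [5]. Entanglement gives exponential savings on specially designed promise problems [6], and it also helps in zero-error coding [7]. On a single instance of the inner product function, it brings essentially no saving [8], [9].

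The cost per instance over long blocks is described by quantum information complexity [10]. For the inner product, this cost is known at zero error [11]. At small positive error, discrepancy methods bound it up to a constant factor [12], [13]. To our knowledge, its dependence on the error rate has not been determined.

Our main contribution is the whole rate-distortion curve, up to an additive constant, for the inner product and for almost every label table. For these sources, entanglement alone and feedback alone each save at most a constant. Together they replace a straight line by an elliptic arc, and the ratio between the two is unbounded. Our second contribution is the exact behavior of the one-way rates near the error rate $1/2$. It gives the leading term in closed form for the example of [2], whose vector version turns out to have the largest possible gain in that regime.

Several ideas are borrowed. The coding scheme is van Dam's approximate oracle interrogation [14], distributed as in [15], with the remote gates of [16]. The converse starts from a factorization in the style of Linial and Shraibman [17]. We use it to bound all parities of the error pattern simultaneously, and then obtain the sharp constant by a weighted Bernstein-Walsh argument [18]. The bounds for one resource are discrepancy bounds in the spirit of [19]. The constant $\pi/2$ comes from Tsirelson's construction [20] and the little Grothendieck inequality [21].

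Section II sets up the model. Section III gives the asymptotic bounds, Section IV proves the non-asymptotic converse, and Section V evaluates the results for classification sources.

## II. Problem statement

### A. Notation

Bold letters denote sequences of length $n$. For $J\subseteq[n]=\{1,\dots,n\}$ we write $s_J=\prod_{i\in J}s_i$. Rates are in nats, $h$ is the binary entropy, and $z_\pm=\max(\pm z,0)$. Quantum systems have finite but unrestricted dimension. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ of a matrix are the operator, Hilbert-Schmidt and trace norms.

We describe an error rate $D_s\le1/2$ by its *bias* $b=1-2D_s$, and set
$$\gamma(b)=1-\sqrt{1-b^2}=1-2\sqrt{D_s(1-D_s)}.$$

### B. Source definitions

The triples $(S_i,X_i,Y_i)$ are i.i.d., with $S\in\{\pm1\}$. Alphabets are finite except in Proposition 1. We assume throughout that the label is *hidden*, meaning that $\mathbb E[S|Y]=0$. Let
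$$m(x,y)=\mathbb E[S|X=x,Y=y],\qquad b_0=\mathbb E|m(X,Y)|.$$
Thus $b_0$ is the bias of the Bayes classifier. We assume $b_0>0$.

Define operators from $L^2(P_X)$ to $L^2(P_Y)$ by
$$\mathsf Tf=\mathbb E[f(X)|Y],\qquad \mathsf Bf=\mathbb E[Sf(X)|Y].$$
Put $\mathsf L=\mathbb 1-\mathsf T^*\mathsf T$ and $\mathsf C=\mathsf B\mathsf L^+\mathsf B^*$, where $\mathsf L^+$ is the pseudo-inverse. These operators act entrywise on vector-valued and matrix-valued functions. The results involve three constants:
$$V=\max_{g:\mathcal Y\to[-1,1]}\langle g,\mathsf Cg\rangle,\qquad V_E=\sup_{r}\ \max_{\substack{g:\mathcal Y\to\mathbb R^r\\ |g(y)|\le1}}\langle g,\mathsf Cg\rangle,\qquad \Lambda=\|\mathsf C\|.$$

We have $\langle f,\mathsf Lf\rangle=\mathbb E\operatorname{Var}(f(X)|Y)$. Since the label is hidden, the Cauchy-Schwarz inequality gives $\mathsf B^*\mathsf B\preceq\mathsf L$. Hence $\mathsf L\mathsf L^+\mathsf B^*=\mathsf B^*$, the constants satisfy $0<V\le V_E\le\Lambda\le1$, and
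$$\mathsf T^*\mathsf T+\Lambda^{-1}\mathsf B^*\mathsf B\preceq\mathbb 1.\tag{1}$$
If $X$ and $Y$ are independent, then $\Lambda=\|\mathsf B\|^2$.

### C. Assisted coding schemes

**Definition 1** ($(n,M)$-code). The encoder observes $\boldsymbol X$ and the decoder observes $\boldsymbol Y$. They share a quantum state independent of the source, and take turns sending finitely many classical messages from prescribed alphabets. Each message is the outcome of a local quantum instrument, which may depend on the sender's observation and on the earlier messages. The product of all the alphabet sizes, *in both directions*, is $M$. At the end, the decoder performs a measurement and outputs $\hat{\boldsymbol S}\in\{\pm1\}^n$.

The rate of the code is $\frac1n\ln M$, and its bias is $\frac1n\sum_i\mathbb E[S_i\hat S_i]$.

**Definition 2** (Rate-distortion functions). $R_{EF}(b)$ is the least $R$ such that, for every $\delta>0$, some code has rate at most $R+\delta$ and bias at least $b-\delta$. Three more functions are obtained by restricting the codes:

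- $R_E(b)$ allows entanglement, but only one message, sent by the encoder.
- $R_F(b)$ allows feedback, but only classical terminals with shared randomness.
- $R_{WZ}(b)$ imposes both restrictions. It is the function $R_{WZ}(\infty,D_s)$ of [2].

## III. Asymptotic rate-distortion analysis

### A. Entanglement together with feedback

**Theorem 1.** *For every finite source with a hidden label, and $0\le b\le b_0$,*
$$\gamma(b)\ln\frac1\Lambda\ \le\ R_{EF}(b)\ \le\ \gamma(b/b_0)\,H(X|Y)+h\!\left(\tfrac12\gamma(b/b_0)\right).$$
*The upper bound is achieved with three messages.*

The lower bound is proved in Section IV.

*Proof of the upper bound.* Let $\theta=\frac12\gamma(b/b_0)$, so that $2\sqrt{\theta(1-\theta)}=b/b_0$. Let $f(x,y)\in\{\pm1\}$ be the sign of $m(x,y)$, with ties broken arbitrarily, and write $f_i=f(x_i,y_i)$. With $p_J=\theta^{|J|}(1-\theta)^{n-|J|}$, the aim is to give the decoder the state
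$$|\Psi\rangle=\bigotimes_{i=1}^n\left(\sqrt{1-\theta}\,|0\rangle+f_i\sqrt\theta\,|1\rangle\right)=\sum_{J\subseteq[n]}\sqrt{p_J}\,f_J|J\rangle .$$
Measuring each qubit in the basis $(|0\rangle\pm|1\rangle)/\sqrt2$ gives outputs with conditional means $2\sqrt{\theta(1-\theta)}f_i$. The bias is then $b$.

Fix a small $\delta>0$. Let $q=\lfloor(\theta+\delta)n\rfloor$ and $\mathcal J=\{J:|J|\le q\}$, so that $p(\mathcal J)\to1$. Take a Slepian-Wolf code of length $q$ with $K\le e^{q(H(X|Y)+\delta)}$ messages and error probability $\epsilon_n\to0$. For $J\in\mathcal J$, let $\phi_J(\boldsymbol x)\in\mathbb Z_K$ be its message on a fixed set of $q$ coordinates containing $J$. The terminals share
$$\sum_{J\in\mathcal J}\alpha_J|J\rangle|J\rangle\ \otimes\ \frac1{\sqrt K}\sum_{j\in\mathbb Z_K}|j\rangle|j\rangle,\qquad \alpha_J=\sqrt{p_J/p(\mathcal J)} .$$

**First message.** Controlled on $J$, the encoder subtracts $\phi_J(\boldsymbol x)$ from its $j$ register. It measures that register and sends the outcome, which the decoder subtracts from its own $j$ register. The state becomes $\sum_J\alpha_J|J\rangle|J\rangle|\phi_J(\boldsymbol x)\rangle$, with the last two registers at the decoder.

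**Feedback message.** The triple $(J,\phi_J(\boldsymbol x),\boldsymbol y)$ determines Slepian-Wolf estimates $\tilde x_i$ for $i\in J$. The decoder applies the diagonal unitary with entries $\tilde f_J=\prod_{i\in J}f(\tilde x_i,y_i)$. It then measures the last register in the Fourier basis and sends the outcome $c$. This measurement multiplies branch $J$ by $e^{2\pi\mathrm ic\phi_J(\boldsymbol x)/K}$. The encoder knows $c$ and $\boldsymbol x$, and cancels this phase.

**Last message.** The encoder measures its $J$ register in the Fourier basis of $\mathbb Z_{|\mathcal J|}$ and sends the outcome. The decoder cancels the resulting phases and holds $|\tilde\Psi\rangle=\sum_J\alpha_J\tilde f_J|J\rangle$.

For each $J$ we have $\mathbb P[\tilde f_J\ne f_J]\le\epsilon_n$. Therefore
$$\mathbb E\langle\Psi|\tilde\Psi\rangle\ge\sqrt{p(\mathcal J)}\,(1-2\epsilon_n)\to1,$$
and the bias tends to $b$. Finally, $M=K^2|\mathcal J|$ and $\ln|\mathcal J|\le nh(\min\{\theta+\delta,1/2\})$. Letting $\delta\to0$ gives the rate $2\theta H(X|Y)+h(\theta)$. ∎

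The feedback message is uniform and independent of the source. Its purpose is to erase the decoder's copy of the description, so that different subsets $J$ can interfere.

### B. One resource alone

The following formula is a case of quantum state redistribution [22], [10]. Appendix A gives the reduction.

**Lemma 1.** *For $0\le b<b_0$,*
$$R_E(b)=\inf\ \mathbb E\,D(\rho_X\|\bar\rho_Y),\qquad \bar\rho_y=\mathbb E[\rho_X|Y=y].\tag{2}$$
*The infimum is over density matrices $\rho_x$ and Hermitian matrices $G_y$ such that $\|G_y\|\le1$ and $\mathbb E[S\operatorname{tr}\rho_XG_Y]\ge b$.*

Restricting (2) to diagonal matrices gives the formula of [2], [3] for $R_{WZ}$.

**Theorem 2.** *Suppose that the label is hidden and that $X$ and $Y$ are independent. For $0\le b\le b_0$ and each $R\in\{R_{WZ},R_E,R_F\}$,*
$$b\ln\frac1\Lambda-3\ \le\ R(b)\ \le\ \frac b{b_0}H(X).$$

The proof is in Appendix B.

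### C. Behavior near random guessing

**Theorem 3.** *For every finite source with a hidden label, as $b\to0$,*
$$R_{WZ}(b)=\frac{b^2}{2V}+O(b^3),\qquad R_E(b)=\frac{b^2}{2V_E}+O(b^3),$$
*with implied constants depending on the source. Moreover,*
$$\lim_{b\to0}\frac{R_{WZ}(b)}{R_E(b)}=\frac{V_E}{V}\le\frac\pi2,$$
*and no smaller constant is valid for all such sources.*

The proof is in Appendix C. Although (2) has no dimension bound, its leading coefficient is given by the semidefinite program defining $V_E$.

## IV. Non-asymptotic converse bound

### A. Parities of the error pattern

Given a code, let $W_i=S_i\hat S_i$ and $c_J=\mathbb E[W_J]$.

**Lemma 2.** *Every $(n,M)$-code satisfies*
$$\sum_{J\subseteq[n]}\Lambda^{-|J|}c_J^2\le M.$$

*Proof.* We may take the shared state to be a unit vector $\psi$. Write $M=M_1M_2$, where $M_1$ accounts for the forward messages and $M_2$ for the feedback. Composing the instruments of each terminal along a transcript $t$ gives
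$$\mathbb P[t,\hat{\boldsymbol s}\,|\,\boldsymbol x,\boldsymbol y]=\langle\psi|E_t(\boldsymbol x)\otimes F_{t,\hat{\boldsymbol s}}(\boldsymbol y)|\psi\rangle .$$
These operators are positive semidefinite, with $E_t\preceq\mathbb 1$ and $F_t:=\sum_{\hat{\boldsymbol s}}F_{t,\hat{\boldsymbol s}}\preceq\mathbb 1$.

If a terminal is fed a fixed sequence of incoming messages, its operators sum to the identity over its own outputs. Summing also over the incoming messages gives
$$\sum_tE_t=M_2\mathbb 1,\qquad \sum_tF_t=M_1\mathbb 1 .$$

Let $G_{t,J}=\sum_{\hat{\boldsymbol s}}\hat s_JF_{t,\hat{\boldsymbol s}}$. Since $-F_t\preceq G_{t,J}\preceq F_t$, we can write $G_{t,J}=F_t^{1/2}AF_t^{1/2}$ with $\|A\|\le1$. Thus $G_{t,J}^2\preceq F_t$. We also have $E_t^2\preceq E_t$. The vectors
$$u(\boldsymbol x)=\bigoplus_t(E_t(\boldsymbol x)\otimes\mathbb 1)\psi,\qquad v_J(\boldsymbol y)=\bigoplus_t(\mathbb 1\otimes G_{t,J}(\boldsymbol y))\psi$$
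therefore satisfy $|u|^2\le M_2$ and $|v_J|^2\le M_1$. Their inner product is $\mathbb E[\hat S_J|\boldsymbol x,\boldsymbol y]$.

Given $(\boldsymbol X,\boldsymbol Y)$, the output is independent of $\boldsymbol S$. Hence $c_J=\mathbb E[S_J\langle u(\boldsymbol X),v_J(\boldsymbol Y)\rangle]$, and
$$c_J^2\le M_1\,\mathbb E\big|\mathbb E[S_Ju(\boldsymbol X)|\boldsymbol Y]\big|^2 .$$
The inner conditional expectation applies $\mathsf B$ to the coordinates in $J$ and $\mathsf T$ to the others. Because $u$ does not depend on $J$, we can sum over $J$ and use (1):
$$\sum_J\Lambda^{-|J|}c_J^2\le M_1\left\langle u,(\mathsf T^*\mathsf T+\Lambda^{-1}\mathsf B^*\mathsf B)^{\otimes n}u\right\rangle\le M_1M_2 .\qquad∎$$

### B. Bound on the probability of correct classification

**Theorem 4.** *Let the label be hidden, let $0<\kappa<1$, and put $\beta=\sqrt{\kappa(2-\kappa)}$. For $0<\tau\le1$, every $(n,M)$-code with $M\le\Lambda^{-\kappa n}$ satisfies*
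$$\mathbb P\left[\frac1n\sum_{i=1}^nS_i\hat S_i\ge\beta+\tau\right]\le3e^{-n\tau^2/6}.$$

*Proof.* Let $k=\lfloor\kappa n\rfloor$. For complex $z$, define
$$\Phi(z)=\mathbb E\prod_{i=1}^n(1+zW_i)=\sum_Jc_Jz^{|J|},\qquad p(z)=\sum_{|J|\le k}c_Jz^{|J|}.$$
Lemma 2 gives $\sum_{|J|>k}c_J^2\le M\Lambda^{\kappa n}\le1$. By the Cauchy-Schwarz inequality,
$$|\Phi(z)-p(z)|\le(1+|z|^2)^{n/2}.\tag{3}$$
For real $\xi$, each factor $1+\mathrm i\xi W_i$ has modulus $\sqrt{1+\xi^2}$. Together with (3), this yields
$$|p(\mathrm i\xi)|\le2(1+\xi^2)^{n/2}.\tag{4}$$

We now use the degree of $p$ to transfer (4) to the real axis. Set
$$t=\frac\kappa{2-\kappa}\in(0,1),\qquad a=\frac{2\sqrt t}{1-t}=\frac\beta{1-\kappa},$$
and note that $\kappa+\frac{2t}{1-t}=a\beta$. The function
$$\Omega(\omega)=\omega^{-k}\,p\!\left(\tfrac a2(\omega-\omega^{-1})\right)\left(\frac{1-t}{1-t\omega^{-2}}\right)^n$$
is analytic on $|\omega|\ge1$, including at infinity. At $\omega=e^{\mathrm i\varphi}$, the argument of $p$ is $\mathrm ia\sin\varphi$, and
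$$|1-t\omega^{-2}|^2=(1-t)^2(1+a^2\sin^2\varphi).$$
So (4) gives $|\Omega|\le2$ on the unit circle. By the maximum principle, the same bound holds outside it.

Take $\omega=e^s$ with $s>0$, and put $z=a\sinh s\ge as$. Using $1-e^{-2s}\le2s$, we obtain
$$|p(z)|\le2e^{\kappa ns}\left(1+\frac{2ts}{1-t}\right)^n\le2e^{na\beta s}\le2e^{n\beta z}.$$
By (3), it follows that $\Phi(z)\le3e^{n(\beta z+z^2/2)}$ for every $z>0$.

For $0<z\le1/2$ we have $\ln(1+zW_i)\ge zW_i-z^2$. Markov's inequality bounds the probability in the theorem by
$$\Phi(z)\,e^{-n(z(\beta+\tau)-z^2)}\le3e^{-n(\tau z-3z^2/2)}.$$
The choice $z=\tau/3$ completes the proof. ∎

### C. Consequences for the rate

*Proof of the lower bound in Theorem 1.* Consider a code with rate $R$ and bias $b'\ge0$. We claim that $R\ge\gamma(b')\ln(1/\Lambda)$. This is immediate if $R\ge\ln(1/\Lambda)$.

Otherwise, take any $\kappa$ with $R/\ln(1/\Lambda)<\kappa<1$, and repeat the code on independent blocks. The empirical bias converges to $b'$ in probability, so Theorem 4 forces $b'\le\sqrt{\kappa(2-\kappa)}$. Equivalently, $\kappa\ge\gamma(b')$, which proves the claim. The lower bound follows by continuity of $\gamma$. ∎

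Theorem 4 also covers the excess-distortion criterion of [2]. If the fraction of wrong labels exceeds $D_s$ with probability at most $\varepsilon<1$, then
$$\frac1n\ln M\ \ge\ \gamma\!\left(\Big(1-2D_s-\sqrt{\tfrac6n\ln\tfrac3{1-\varepsilon}}\Big)_+\right)\ln\frac1\Lambda .$$

## V. Examples: classification

### A. Labels given by a table

Let $A$ be an $N\times N$ matrix of signs. Let $X=(U,\zeta)$ and $Y=(U',\zeta')$ be independent and uniform on $[N]\times\{\pm1\}$, and set
$$S=\zeta\zeta'A_{UU'}.$$
The label is independent of each observation. Here $b_0=1$, $H(X|Y)=\ln 2N$ and $\Lambda=\|A\|^2/N^2$.

**Corollary 1.** *If $A$ is a Hadamard matrix, then for all $0\le b\le1$,*
$$b\ln N-3\ \le\ R_{WZ}(b),\,R_E(b),\,R_F(b)\ \le\ b\ln 2N,$$
$$\gamma(b)\ln N\ \le\ R_{EF}(b)\ \le\ \gamma(b)\ln 2N+h(\gamma(b)/2).$$
*With both lower bounds decreased by $\ln9$, the same holds for a fraction $1-o(1)$ of all sign matrices as $N\to\infty$.*

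*Proof.* A Hadamard matrix has norm $\sqrt N$. A uniformly random sign matrix has norm $(2+o(1))\sqrt N$ in probability [23], so $\Lambda\le9/N$ with probability tending to one. Apply Theorems 1 and 2. ∎

For fixed $b>0$ and $N\to\infty$, the two resources together therefore save the factor $b/\gamma(b)$. This factor behaves like $2/b$ for small $b$. The table evaluates the bounds for a Hadamard matrix with $N=2^{100}$, in bits per label.

| $D_s$ | At most one resource | Both resources |
|---|---|---|
| 0.10 | 75.6 to 80.8 | 40 to 41.2 |
| 0.20 | 55.6 to 60.6 | 20 to 20.7 |
| 0.36 | 23.6 to 28.3 | 4 to 4.2 |

The signs $\zeta,\zeta'$ can be removed at little cost. The scheme of Theorem 1 does not require a hidden label. Conversely, a code for $A_{UU'}$ becomes a code for $S$ if the encoder also sends $\zeta$. Thus, with both resources, the cost per instance of the inner product modulo 2 of independent uniform $r$-bit strings is within one bit of $\gamma(b)\,r$ bits.

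### B. The sign of a Gaussian correlation

Let $S$ be uniform, and let $X$ and $Z$ be standard Gaussian vectors in $\mathbb R^d$, all independent. For $0<\varrho<1$, put
$$Y=S\varrho X+\sqrt{1-\varrho^2}\,Z .$$
After scaling, the numerical example of [2] is the case $d=1$, $\varrho^2=1/2$.

**Proposition 1.** *For this source, $R_{WZ}(b)\sim b^2/(2V)$ and $R_E(b)\sim b^2/(2V_E)$ as $b\to0$, where*
$$V=\frac2\pi\arcsin\varrho^2,\qquad \frac{(\mathbb E|Y|)^2}{d}\,\varrho^2\le V_E\le\varrho^2 .$$
*If $d=1$, then $V_E=V$.*

The proof is in Appendix C. In the example of [2], the one-way rate is therefore asymptotic to $\frac32(1-2D_s)^2$ nats, with or without entanglement. As $d\to\infty$, the gain $V_E/V$ tends to $\pi\varrho^2/(2\arcsin\varrho^2)$. This equals $3/2$ at $\varrho^2=1/2$, and it approaches $\pi/2$ as $\varrho\to0$.

### C. A conventional Wyner-Ziv source

Let $X$ be uniform on $\mathbb Z_3$, and let $Y=X+S$ for an independent uniform sign $S$. Reconstructing $X$ under Hamming distortion is equivalent to guessing $S$.

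On functions of mean zero, $\mathsf L=\mathsf B\mathsf B^*=\frac34\mathbb 1$. Hence $\langle g,\mathsf Cg\rangle$ is the variance of $g(Y)$. Signs give $V=8/9$, while three unit vectors at $120^\circ$ give $V_E=1$. By Theorem 3, $R_{WZ}/R_E\to9/8$. So entanglement lowers even the ordinary Wyner-Ziv function of a ternary source.

## VI. Conclusion

For Hadamard label tables and for almost all label tables, we determined the four rate-distortion functions up to additive constants. Entanglement and feedback change the leading term only when they are used together. For one-way codes and any finite source with a hidden binary label, we found the exact gain near random guessing and its supremum $\pi/2$.

The bounds of Theorem 1 need not be close for other sources. Other open questions concern separate constraints on the two directions, labels with more than two classes, and a simultaneous distortion constraint on $X$.

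## Appendix A. Proof of Lemma 1

The objective in (2) is $I(X;Q|Y)$ for a system $Q$ prepared in the state $\rho_X$. The infimum is non-decreasing in $b$, and direct sums show that it is convex.

**Achievability.** Let $|\psi_x\rangle$ purify $\rho_x$, and consider
$$\sum_{s,x,y}\sqrt{P(s,x,y)}\,|s,x,y\rangle_{O}\,|x\rangle|\psi_x\rangle\,|y\rangle .$$
The decoder holds $|y\rangle$, the system $O$ is an untouched reference, and the encoder holds the rest. By [22], with free entanglement, $Q$ can be moved to the decoder with vanishing error at any rate above $\frac12I(Q;O|Y)$ qubits per copy.

Here $H(Q|OY)=\mathbb EH(\rho_X)$, so $I(Q;O|Y)=I(X;Q|Y)$. Teleportation turns the protocol into a single classical message of rate $I(X;Q|Y)$. The decoder then measures copy $i$ with the operators $(\mathbb 1\pm G_{Y_i})/2$.

**Converse.** Let $Q$ consist of the message and the decoder's quantum system. That system alone is independent of the source, and the message is classical. Hence
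$$\ln M\ge I(\boldsymbol X;Q|\boldsymbol Y)\ge\sum_iI(X_i;Q|\boldsymbol Y),$$
where the second inequality uses the independence of the $X_i$ given $\boldsymbol Y$.

Fix $i$ and the values of $Y_j$ for $j\ne i$. The state of $Q$ given $(S_i,X_i,Y_i)$ then depends only on $X_i$, and the measurement producing $\hat S_i$ depends only on $Y_i$. They form a pair $(\rho,G)$ as in (2). Averaging and convexity finish the proof. This direction does not require finite alphabets. ∎

## Appendix B. Proof of Theorem 2

For the upper bound, describe a fraction $b/b_0$ of the observations losslessly, classify them with the Bayes rule, and guess the other labels.

For the lower bound, put $\ell=\frac12\ln(1/\Lambda)$. We may assume $\ell\ge1$, since otherwise the bound is negative. We use three facts.

First, $\|\mathsf B\|=e^{-\ell}$ by independence. So for Hilbert-space-valued functions $u$ and $v$,
$$\big|\mathbb E[m(X,Y)\langle u(X),v(Y)\rangle]\big|\le e^{-\ell}\sqrt{\mathbb E|u|^2\,\mathbb E|v|^2}.\tag{5}$$

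Second, Laplace inversion gives, for real $z$,
$$(\ell-z)_+=\frac1{2\pi}\int_{\mathbb R}\frac{e^{(1+\mathrm i\xi)(\ell-z)}}{(1+\mathrm i\xi)^2}\,d\xi,\qquad \frac1{2\pi}\int_{\mathbb R}\frac{d\xi}{|1+\mathrm i\xi|^2}=\frac12 .\tag{6}$$

Third, maximizing $ze^{-2z}$ and $z^2e^{-2z}$ over $z\ge0$ shows that
$$\mathbb Ee^{-2Z}\le1\quad\Longrightarrow\quad\mathbb EZ_-\le\frac1{2e},\qquad\mathbb EZ_-^2\le e^{-2}.\tag{7}$$

**Feedback alone.** Fix the randomness so that the bias does not decrease. Given a transcript $t$, the sequences $\boldsymbol X$ and $\boldsymbol Y$ remain independent. Fix $i$ and $t$, and write $\mathbb E_t$ for expectation given $t$.

Let $\alpha(x)\alpha'(y)$ be the conditional density of $(X_i,Y_i)$ with respect to $P_X\times P_Y$, with $\mathbb E\alpha=\mathbb E\alpha'=1$. Put $g(y)=\mathbb E_t[\hat S_i|Y_i=y]$ and $Z=\frac12\ln(\alpha\alpha')$. The conditional bias is $b_{i,t}=\mathbb E_t[mg]$, and $\mathbb E_te^{-2Z}\le1$. By (5),
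$$\big|\mathbb E_t[mg\,e^{-(1+\mathrm i\xi)Z}]\big|=\big|\mathbb E[mg\,(\alpha\alpha')^{(1-\mathrm i\xi)/2}]\big|\le e^{-\ell}.$$
Thus (6) gives $\mathbb E_t[mg(\ell-Z)_+]\le1/2$. Since $\ell=(\ell-Z)_++\min(Z,\ell)$, we obtain from (7)
$$2\ell\,b_{i,t}\le1+2\mathbb E_t|Z|\le1+\frac2e+2\mathbb E_tZ .$$
The average of $2\mathbb E_tZ$ over $t$ is the mutual information between $(X_i,Y_i)$ and the transcript. These informations sum over $i$ to at most $\ln M$. Hence $R_F(b)\ge2\ell b-1-2/e$.

**Entanglement alone.** Take $(\rho,G)$ as in (2). By independence, $\bar\rho_y=\sigma:=\mathbb E\rho_X$. Fix $x$, and write
$$\rho_x=\sum_jr_j|e_j\rangle\langle e_j|,\qquad\sigma=\sum_ks_k|e'_k\rangle\langle e'_k|,$$
keeping only the positive eigenvalues. Following [24], give the pair $(j,k)$ probability $r_j|\langle e'_k|e_j\rangle|^2$, with expectation $\mathbb E_x$, and let $Z_{jk}=\frac12\ln(r_j/s_k)$. Then $2\mathbb E_xZ=D(\rho_x\|\sigma)$ and $\mathbb E_xe^{-2Z}\le1$.

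For a function $\chi$, define
$$A[\chi]=\sum_{j,k}\chi(Z_{jk})\sqrt{r_j}\,|e'_k\rangle\langle e'_k|e_j\rangle\langle e_j| .$$
With powers taken on the supports, we have
$$\|A[\chi]\|_2^2=\mathbb E_x|\chi(Z)|^2,\qquad A[1]=\rho_x^{1/2},\qquad A[e^{-(1+\mathrm i\xi)z}]=\sigma^{(1+\mathrm i\xi)/2}\rho_x^{-\mathrm i\xi/2}.$$

Split $\rho_x^{1/2}=A_0+A_1$, where $A_0=A[(1-z/\ell)_+]$ and $A_1=A[\min(z/\ell,1)]$. By (6), $A_0=\sigma^{1/2}K_x$ with $\|K_x\|\le e^\ell/(2\ell)$. By (7) and $\ell\ge1$,
$$\|A_1\|_2^2\le1+e^{-2},\qquad \|A_1\|_2^2\le\frac{\mathbb E_xZ_+}{\ell}+\frac{\mathbb E_xZ_-^2}{\ell^2}\le\frac{D(\rho_x\|\sigma)+e^{-1}+2e^{-2}}{2\ell}.$$

Now $\rho_x=A_1A_1^*+A_0\rho_x^{1/2}+A_1A_0^*$, so
$$\operatorname{tr}\rho_xG_y=\operatorname{tr}(G_yA_1A_1^*)+\operatorname{tr}\big(G_y\sigma^{1/2}\cdot K_x\rho_x^{1/2}\big)+\operatorname{tr}\big(\sigma^{1/2}G_y\cdot A_1K_x^*\big).$$
The first term has modulus at most $\|A_1\|_2^2$. Each of the other two is a Hilbert-Schmidt inner product between a function of $y$, of norm at most one, and a function of $x$. Multiply by $m(x,y)$, average, and apply (5) to those two terms. This gives
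$$2\ell b\le\mathbb ED(\rho_X\|\sigma)+e^{-1}+2e^{-2}+1+\sqrt{1+e^{-2}}<\mathbb ED(\rho_X\|\sigma)+3 .$$
Lemma 1 gives the bound for $b<b_0$, and monotonicity extends it to $b_0$. ∎

## Appendix C. Proofs of Theorem 3 and Proposition 1

Given Hermitian matrices $G_y$ with $\|G_y\|\le1$, put $F=\mathsf L^+\mathsf B^*G$ and $H=F_X-(\mathsf TF)_Y$. Then
$$\mathbb E[H|X]=(\mathsf LF)_X=\mathbb E[SG_Y|X],\qquad\mathbb E[H|Y]=0.\tag{8}$$
The matrix $H$ is a linear combination of the $G_y$ with coefficients determined by the source. So $\|H\|$ is bounded independently of the dimension.

**Achievability.** Let $g:\mathcal Y\to\mathbb R^r$ attain $V_E$; the value $r=|\mathcal Y|$ suffices. Take anticommuting traceless Hermitian unitaries $\Gamma_1,\dots,\Gamma_r$ of some size $\nu$, and set $G_y=\sum_jg_j(y)\Gamma_j$. Then $\|G_y\|=|g(y)|\le1$.

For small $s$, the matrices $\rho_x=(\mathbb 1+sF_x)/\nu$ are states. Their bias is $s\langle g,\mathsf Cg\rangle=sV_E$, and Taylor expansion gives
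$$\mathbb ED(\rho_X\|\bar\rho_Y)=\frac{s^2}{2\nu}\mathbb E\operatorname{tr}H^2+O(s^3)=\frac{s^2V_E}2+O(s^3).$$
Take $s=b/V_E$. For $R_{WZ}$, use a scalar maximizer of $V$ and $\Gamma_1=\operatorname{diag}(1,-1)$.

**Converse.** Let $(\rho,G)$ be feasible in (2), with objective value $I$. Measuring $H$ and applying the variational formula for relative entropy gives
$$D(\rho_X\|\bar\rho_Y)\ge s\operatorname{tr}\rho_XH-\ln\operatorname{tr}\bar\rho_Ye^{sH}.$$
By (8) and $\ln u\le u-1$, for $0<s\le1$,
$$I\ge sb-\frac{s^2}2\,\mathbb E\operatorname{tr}\bar\rho_YH^2-O(s^3).\tag{9}$$

Pinsker's inequality gives $\|\rho_x-\bar\rho_y\|_1=O(\sqrt I)$ whenever $P_{XY}(x,y)>0$. On each connected component of the support graph of $P_{XY}$, all the $\bar\rho_y$ are therefore within $O(\sqrt I)$ of one state $\sigma$.

Put $g(y)=G_y\sigma^{1/2}$, using the state of the component of $y$, so that $\|g(y)\|_2\le1$. The operators $\mathsf T$, $\mathsf B$ and $\mathsf L^+$ act separately on the components. Hence
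$$\mathbb E\operatorname{tr}\sigma H^2=\mathbb E\|H\sigma^{1/2}\|_2^2=\langle g,\mathsf Cg\rangle\le V_E .$$
Taking $s=b/V_E$ in (9) gives $I\ge b^2/(2V_E)-O(b^2\sqrt I+b^3)$. Either $I\ge b^2/V_E$ or the error term is $O(b^3)$, and the required bound holds in both cases.

If all matrices are diagonal, draw one diagonal index from $\sigma$ on each component. This expresses $\langle g,\mathsf Cg\rangle$ as an average over functions with values in $[-1,1]$. So $V_E$ can then be replaced by $V$.

**The ratio.** The little Grothendieck inequality [21] states that, for a positive semidefinite matrix $(a_{yy'})$ and vectors $g(y)$ of norm at most one,
$$\sum_{y,y'}a_{yy'}\langle g(y),g(y')\rangle\le\frac\pi2\max_{\epsilon_y=\pm1}\sum_{y,y'}a_{yy'}\epsilon_y\epsilon_{y'}.$$
Hence $V_E\le\frac\pi2V$. Optimality of the constant is proved at the end of this appendix.

**The Gaussian constants.** Let $\mathsf U_\varrho$ be the Gaussian noise operator, which multiplies Hermite polynomials of degree $k$ by $\varrho^k$. Then $\mathsf Tf$ is $\mathsf U_\varrho$ applied to the even part of $f$, and $\mathsf Bf$ is $\mathsf U_\varrho$ applied to the odd part. So $\mathsf L$ is the identity on odd functions. It follows that $\mathsf C$ equals $\mathsf U_{\varrho^2}$ on odd functions and vanishes on even ones. In particular, $V_E\le\varrho^2$.

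Borell's theorem [25] states that $\langle g,\mathsf U_{\varrho^2}g\rangle\le\frac2\pi\arcsin\varrho^2$ for every $g$ of mean zero with values in $[-1,1]$. Equality holds for the sign of a coordinate. Applied to odd parts, this gives the value of $V$.

For $g(y)=y/|y|$ we have $\mathbb E[g_j(Y)Y_k]=\delta_{jk}\,\mathbb E|Y|/d$. Keeping only the Hermite terms of degree one gives the lower bound on $V_E$.

When $d=1$, the kernel of $\mathsf C$ has the sign of $yy'$. The function $\operatorname{sign}y$ therefore maximizes the integrand of $\langle g,\mathsf Cg\rangle$ pointwise, and $V_E=V$.

**The Gaussian rates.** Here $H=(\mathsf B^*G)_X$ has norm at most one, so (9) remains valid. Pinsker's inequality gives $\mathbb E\|\rho_X-\bar\rho_Y\|_1\le\sqrt{2I}$. The integrand is at most 2, and $P_X\times P_Y\ll P_{XY}$. Its mean under $P_X\times P_Y$ therefore also tends to zero with $I$, uniformly over the states.

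With $\sigma=\mathbb E\rho_X$, convexity gives $\mathbb E\|\bar\rho_Y-\sigma\|_1\to0$. The converse above then holds with error $o(b^2)$.

For achievability, quantize $X$ and $Y$ with a finite partition that is symmetric under negation. Let $\Pi$ be the corresponding conditional expectation. The quantized source has a hidden label. Its operator $\mathsf L$ is still the identity on odd functions, so its operator $\mathsf C$ is $\Pi\mathsf B\Pi\mathsf B^*\Pi$.

Its constants are at most $V$ and $V_E$, because $\Pi$ is an $L^2$ contraction and preserves the constraint $|g|\le1$. They converge to $V$ and $V_E$ along refining partitions for which $\Pi\to\mathbb 1$ strongly. The achievability result for finite sources now completes the proof of Proposition 1.

**Optimality of $\pi/2$.** Since $(\mathbb E|Y|)^2/d\to1$, the Gaussian ratio $V_E/V$ tends to $\pi/2$ as $d\to\infty$ and $\varrho\to0$. The ratios of the quantized finite sources therefore come arbitrarily close to $\pi/2$. This completes the proof of Theorem 3. ∎
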